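# A Characterization of the Regular K-means Distances That Uniformize Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

K-means tends to produce clusters of similar sizes, and this uniformization effect has been claimed for every K-means distance. In this paper, we ask which distances really have it. We say that a distance uniformizes if the coefficient of variation of the globally optimal cluster sizes is bounded over all numbers of clusters and all log-concave distributions. For regular generators, which satisfy a third-derivative bound on a polyhedral domain, we give a necessary and sufficient condition: on every $k$-dimensional flat, the $(k+2)$-th root of the Hessian determinant must be a Muckenhoupt $A_2$ weight, uniformly along lines. Under this condition we also determine the optimal objective up to a factor independent of the distribution and of the number of clusters. As a consequence, the $\beta$-divergence in dimension $d$ uniformizes exactly when $|\beta-2|<1+2/d$. Thus relative entropy uniformizes in each dimension, whereas the Itakura-Saito distance does so only in dimension one.

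## 1. Introduction

Wu, Xiong, Chen and Zhou [14] studied the proximity functions that can be used with mean centroids. These *K-means distances* have the form
$$F(x,y)=\phi(x)-\phi(y)-(x-y)^t\nabla\phi(y),$$
where the generator $\phi$ is convex. They also argued that all such distances share a *uniformization effect*. In their experiments, the coefficient of variation (CV) of the cluster sizes stayed in a narrow range for very different data sets and numbers of clusters.

Their theoretical argument treats two clusters and freezes the Hessian of $\phi$ at the mean of the data. It therefore leaves a natural question: for which K-means distances does the CV really stay bounded?

Some restriction on the data is needed since, as [14] notes, well-separated classes escape the effect. We take the pooled distribution to be log-concave, which models classes with no gaps between them. This family includes Gaussians, uniform distributions on convex bodies, and gamma and Dirichlet distributions with shape parameters at least one. We study globally optimal clusterings of the distribution itself.

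In this setting, we answer the question for all *regular* generators, a class that includes the $\beta$-divergences and the logistic loss. For a $k$-dimensional subspace $V$, let
$$w_V=\big(\det \nabla^2\phi|_V\big)^{1/(k+2)}.$$
We show that the CV is bounded if and only if these functions are Muckenhoupt $A_2$ weights, uniformly along the lines parallel to $V$. The largest of the $K$ clusters has size $O(1/K)$ if and only if they are uniformly $A_1$ weights. The bounds depend on the distance and the dimension, but not on $K$ or on the distribution.

Finally, we apply the criterion. It confirms the effect for the squared Euclidean distance and for relative entropy. It refutes the effect for the Itakura-Saito distance when $d\ge2$, and for $d\ge3$ we show that the CV can grow as a power of $K$.

## 2. The Uniformization Problem

In this section, we give the definitions and two basic lemmas. Let $\phi$ be convex and $C^2$ on an open convex set $\Omega\subseteq\mathbb R^d$, and write $H=\nabla^2\phi$. The data $X$ have a log-concave distribution $\mu$ with $\mu(\Omega)=1$. We allow $\mu$ to live on any affine subspace of positive dimension.

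A partition $C_1,\dots,C_K$ has sizes $p_j=\mu(C_j)>0$, means $c_j$ and covariance matrices $\Sigma_j$. Its objective is $\sum_j\int_{C_j}F(x,c_j)\,d\mu$. Let $obj_K$ be the infimum. A partition is *optimal* if it attains $obj_K<\infty$. Optimal partitions exist when $\mu$ has compact support in $\Omega$.

For a set $A$ with mean $c_A$, we have the identity [1, 14]
$$\int_AF(x,q)\,d\mu=\int_AF(x,c_A)\,d\mu+\mu(A)F(c_A,q).\tag{1}$$
Suppose $H$ is positive definite along the affine hull of the data. Then an optimal partition has distinct means and, up to null sets, assigns each point to its nearest mean. Its clusters are convex, because $F(x,c)-F(x,c')$ is affine in $x$.

For $0<s\le\infty$, we measure imbalance by
$$M_s=\Big(\sum_jp_j(Kp_j)^s\Big)^{1/s},\qquad M_\infty=K\max_jp_j.$$
The statistic of [14] satisfies $\mathrm{CV}^2=\frac K{K-1}(M_1-1)$.

**Definition 1** *Let $U_s(\phi)$ be the supremum of $M_s$ over all $K\ge2$, all log-concave $\mu$ on $\Omega$, and all optimal partitions. We say that $F$ uniformizes if $U_1(\phi)<\infty$.*

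For such a distance, the clusters are more even than the classes whenever the CV of the class sizes exceeds a fixed threshold.

**Definition 2** *For a positive function $w$ on a segment $I$, let*
$$[w]_I=(\operatorname{avg}_Iw)\,(\operatorname{avg}_Iw^{-s})^{1/s},$$
*where the last factor is $\sup_I1/w$ if $s=\infty$. When $H\succ0$, let $W_s(\phi)$ be the supremum of $[w_V]_I$ over all compact segments $I\subset\Omega$ and all subspaces $V$ that contain the direction of $I$.*

Finiteness of $W_s$ is Muckenhoupt's condition $A_{1+1/s}$ [12], imposed uniformly.

**Definition 3** *Let $\Omega=\{x:\ell_i(x)>0,\ 1\le i\le n\}$, where the $\ell_i$ are affine, and put $\|v\|_x=\max_i|v^t\nabla\ell_i|/\ell_i(x)$. We call $\phi$ regular if it is $C^3$, $H\succ0$, and for some constant $\Lambda$ and all $x,v$,*
$$-\Lambda\|v\|_xH(x)\preceq\partial_vH(x)\preceq\Lambda\|v\|_xH(x).$$

This is a form of the compatibility condition of Nesterov and Nemirovskii [13]. It allows $H$ to vanish or blow up like any power at the boundary. We allow $n=0$, with $\|v\|_x=0$, which gives the quadratic generators on $\mathbb R^d$. Regularity and bounds on $W_s$ are preserved by affine changes of coordinates and by restriction to flats.

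We use the following standard facts about a log-concave vector $X$ with density $f$ on $\mathbb R^d$.

* **(L1)** Affine images, and conditioning on convex sets, preserve log-concavity. A closed half-space containing $\mathbb EX$ has probability at least $1/e$ [11].
* **(L2)** $\sup f\le e^df(\mathbb EX)$ [4].
* **(L3)** If $X$ has mean zero and identity covariance, then $f(x)\le Ce^{-c|x|}$, with $C,c>0$ depending only on $d$ [9].
* **(L4)** A positive log-concave variable $Y$ has standard deviation at most $\mathbb EY$ [8]. By (L3), it also satisfies $\Pr(Y\le t\,\mathbb EY)\le Ct$.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both directions hold. Constants never depend on $K$ or $\mu$.

**Lemma 1** *Let $\phi$ be regular. If $1/R\le\ell_i(y)/\ell_i(x)\le R$ for all $i$, then $H(y)\preceq R^{n\Lambda}H(x)$.*

**Proof:** Along $[x,y]$, the derivative of $\log u^tHu$ is at most $\Lambda\sum_i|(\log\ell_i)'|$. Each $\ell_i$ is monotone on the segment, so integration gives the claim. □

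Next, we compare splitting one cluster with merging two others, as is done for norms in [5]. Put
$$\sigma_j=p_j\,\lambda_{\max}\big(H(c_j)\Sigma_j\big).$$

**Lemma 2** *Let $C_j$ be convex. Suppose that $\phi$ is regular, or that $H$ varies by a factor of at most $2$ on $C_j$. Then splitting $C_j$ in two can lower the objective by $\gtrsim\sigma_j$. Hence, in an optimal partition, for distinct $i,i',j$ and any $q\in\Omega$,*
$$\sigma_j\lesssim p_iF(c_i,q)+p_{i'}F(c_{i'},q).\tag{2}$$
*The constant depends on $n$ and $\Lambda$ in the first case, and is absolute in the second.*

**Proof:** Write $H_j=H(c_j)$, and let $u$ be a top unit eigenvector of $H_j^{1/2}\Sigma_jH_j^{1/2}$. Condition on $C_j$, and split it at the median of $Y=u^tH_j^{1/2}X$. Let $z=c_j+v$ be the mean of the upper half. By the density bound (L3),
$$u^tH_j^{1/2}v=\mathbb E|Y-\operatorname{med}Y|\gtrsim(\sigma_j/p_j)^{1/2}.$$
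In the regular case $0<\ell_i(z)\le2\ell_i(c_j)$, so Lemma 1 gives $H\gtrsim H_j$ on the first half of $[c_j,z]$. In the other case this holds by assumption. Therefore
$$F(z,c_j)=\int_0^1(1-t)\,v^tH(c_j+tv)v\,dt\gtrsim\sigma_j/p_j.$$
By (1), the split gains at least $\frac12p_jF(z,c_j)$, while merging $C_i$ and $C_{i'}$ costs at most the right side of (2). □

## 3. The Uniformization Criterion

In this section, we prove that $U_s$ and $W_s$ are finite together for regular generators.

### 3.1 The Necessary Condition

This direction does not need regularity.

**Theorem 1** *Let $\phi$ be convex and $C^2$. Let $I\subset\Omega$ be a compact segment, and let $V$ be a $k$-dimensional subspace containing its direction, with $H|_V\succ0$ on $I$. Then $U_s(\phi)\gtrsim[w_V]_I$, with a constant depending only on $k$ and $s$.*

**Proof:** Let $\mu$ be uniform on a thin $k$-dimensional box $Q\subset\Omega$ that is parallel to $V$ and has $I$ as an edge. We work in its affine hull, normalize volume so that $|Q|=1$, and write $w=w_V$. Divide $Q$ into finitely many convex pieces $P$ on each of which $H$ varies by a factor of at most $2$. Let $H_P$ and $w_P$ be the values at some point of $P$.

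Consider optimal partitions as $K\to\infty$. The objective tends to zero, so the means become dense in $Q$ and the largest cluster diameter tends to zero. In particular, Lemma 2 applies to every cluster. Let $N_P$ be the number of means in $P$. Then $N_P\to\infty$, and the total size of these clusters tends to $|P|$. Put $\sigma=\max_j\sigma_j$.

Since $p_j$ is the volume of $C_j$, Chebyshev's inequality gives
$$p_j^2\lesssim\det\Sigma_j\le(\sigma/p_j)^k/\det H(c_j).$$
Thus $p_jw(c_j)\lesssim\sigma^{k/(k+2)}$. Summing over $j$, for large $K$ we get
$$\operatorname{avg}_Qw\lesssim K\sigma^{k/(k+2)}.\tag{3}$$

Now set aside one cluster attaining $\sigma$. At least $N_P/2-1$ of the other clusters with means in $P$ have size at most $4|P|/N_P$. By volume packing, for large $K$ two of their means are at squared $H_P$-distance $\lesssim(|P|\sqrt{\det H_P}/N_P)^{2/k}$. Taking $q$ to be one of these two means in (2), we obtain
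$$\sigma\lesssim\big(|P|w_P/N_P\big)^{(k+2)/k}.$$
Together with (3), this gives $K|P|/N_P\gtrsim(\operatorname{avg}_Qw)/w_P$. By Hölder's inequality within each piece,
$$M_s^s\ge\sum_P\Big(\frac{|P|}2\Big)^{1+s}\Big(\frac K{N_P}\Big)^s\gtrsim(\operatorname{avg}_Qw)^s\operatorname{avg}_Qw^{-s}.$$
For $s=\infty$, use instead that some cluster with mean in $P$ has size at least $|P|/(2N_P)$. Finally, shrink $Q$ to $I$. □

**Remark:** Full-dimensional data give the same lower bound. Fix a large $K$ and thicken $Q$. As the thickness tends to zero, optimal means converge along a subsequence to optimal means for $Q$. The sizes also converge, because ties have measure zero in $Q$. □

### 3.2 The Growth of the Hessian

For the rest of Section 3, let $\phi$ be regular with $W_s(\phi)<\infty$. Constants may depend on $d,n,\Lambda,s$ and $W_s(\phi)$. We read $1/s$ as $0$ when $s=\infty$.

The next lemma is a version of the familiar self-improvement of Muckenhoupt weights.

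**Lemma 3** *There is $\eta\in(0,1/4]$ with the following property. Suppose $x,z\in\Omega$, $x-z\in V$, and $\varepsilon\le\ell_i(x)/\ell_i(z)\le R$ for all $i$, where $0<\varepsilon\le1\le R$. Then*
$$R^{-C}\varepsilon^{(1-\eta)/s}\lesssim\frac{w_V(x)}{w_V(z)}\lesssim R^C\varepsilon^{-1+\eta}.$$

**Proof:** Define $b$ by $x=b+\frac\varepsilon2(z-b)$. Then $0<\ell_i(b)\le2R\ell_i(z)$, so $b\in\Omega$. Let $u(t)=w_V(b+t(z-b))$. By Lemma 1, $u(1/2)$ is within a factor $CR^C$ of $w_V(z)$, and $u\asymp u(t)$ on $[t/2,t]$ for $t\le1/2$.

The last fact bounds both factors of $[u]_{[0,t]}$ from below. Since their product is at most $W_s$, we get
$$\operatorname{avg}_{[0,t]}u\asymp u(t),\qquad(\operatorname{avg}_{[0,t]}u^{-s})^{1/s}\asymp1/u(t).$$
So $S(t)=\int_0^tu$ satisfies $\eta S\le tS'$ for some $\eta\in(0,1/4]$. Hence
$$tu(t)\lesssim S(t)\le(2t)^\eta S(1/2)\lesssim t^\eta u(1/2).$$
Taking $t=\varepsilon/2$ gives the upper bound. The same argument for $u^{-s}$ gives the lower bound, after decreasing $\eta$. For $s=\infty$, the second comparison at $t=1/2$ gives it directly. □

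From now on, we restrict to the affine hull of $\mu$ and choose coordinates in which $X$ has mean zero and identity covariance. By (L4), $\|v\|_0\le|v|$. Let
$$\varepsilon(x)=\min\Big(1,\ \min_i\frac{\ell_i(x)}{\ell_i(0)}\Big).$$
This function is concave, and $\Pr(\varepsilon(X)\le t)\lesssim t$ by (L4). Hence, for any partition, Jensen's inequality gives
$$\sum_jp_j\,\varepsilon(c_j)^{-1+\eta}\le\mathbb E\,\varepsilon(X)^{-1+\eta}\lesssim1.\tag{4}$$

Let $D_k(x)$ be the product of the $k$ largest eigenvalues of $H(x)$, and let $D_k=D_k(0)$. Write $G_x(v_1,\dots,v_k)=\det(v_a^tH(x)v_b)_{a,b}$.

Lemma 3 controls only subspaces that contain the direction of travel. Part (c) below removes this restriction by using the symmetry of third derivatives, and it is the main step.

**Lemma 4** *Let $x\in\Omega$, $\varepsilon=\varepsilon(x)$ and $R\ge1+|x|$. Then:*

*(a) $D_k(x)^{1/(k+2)}\gtrsim R^{-C}\varepsilon^{(1-\eta)/s}D_k^{1/(k+2)}$.*

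*(b) $F(x,0)\lesssim R^C\varepsilon^{-1+\eta}D_1$.*

*(c) If $\|v_i\|_x\le1$ and $|v_i|\le2R$ for all $i$, then $G_x(v_1,\dots,v_k)\lesssim R^C\varepsilon^{-k(1-\eta)}D_k$.*

**Proof:** (a) Let $u_1,\dots,u_k$ be top orthonormal eigenvectors of $H(0)$. Choose $z=\pm u_1/2$ so that $|u_1^t(x-z)|\ge1/2$, and let $V=\operatorname{span}(x-z,u_2,\dots,u_k)$. Then $\det H(0)|_V\ge D_k/(4|x-z|^2)$. Moreover, $H(z)\asymp H(0)$ and $2\varepsilon/3\le\ell_i(x)/\ell_i(z)\le2R$. Since $D_k(x)\ge\det H(x)|_V$, Lemma 3 gives the claim.

(b) By concavity, $\varepsilon(tx)\ge\varepsilon_t:=\max(1-t,\varepsilon)$. Lemma 3 with $V=\operatorname{span}(x)$ gives
$$F(x,0)=\int_0^1(1-t)\,x^tH(tx)x\,dt\lesssim R^CD_1\int_0^1\varepsilon_t^{-2+3\eta}\,dt\lesssim R^CD_1\varepsilon^{-1+3\eta}.$$

(c) We may assume that the $v_i$ are independent. Fix a point $y$ and a direction $r$. Let $G=G_y(v_1,\dots,v_k)$, and let $G^{(i)}$ be the same determinant with $v_i$ replaced by $r$. We claim that the derivative in $y$ satisfies
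$$\big|\partial_r\sqrt G\big|\lesssim\max_i\|v_i\|_y\,\Big(\sum_iG^{(i)}\Big)^{1/2}.\tag{5}$$

Recombining the $v_i$ by an orthogonal $k\times k$ matrix preserves $G$ and $\sum_iG^{(i)}$. It changes $\max_i\|v_i\|_y$ by a bounded factor. So we may assume that the $v_i$ are orthogonal for $H(y)$, whose norm we denote by $|\cdot|_H$. Write $r=\sum_l\alpha_lv_l+r_\perp$, with $r_\perp$ $H$-orthogonal to all $v_l$. Then
$$\frac{G^{(i)}}G=\alpha_i^2+\frac{|r_\perp|_H^2}{|v_i|_H^2},\qquad\partial_r\log G=\sum_i\frac{\phi'''[r,v_i,v_i]}{|v_i|_H^2}.$$
Regularity gives $|\phi'''[v,a,b]|\le\Lambda\|v\|_y|a|_H|b|_H$. By symmetry,
$$\phi'''[r,v_i,v_i]=\sum_l\alpha_l\,\phi'''[v_l,v_i,v_i]+\phi'''[v_i,r_\perp,v_i].$$
So the $i$-th term of $\partial_r\log G$ has absolute value at most
$$\Lambda\max_l\|v_l\|_y\Big(\sum_l|\alpha_l|+\frac{|r_\perp|_H}{|v_i|_H}\Big),$$
which proves (5).

Now take $y=tx$ and $r=x$. We have $\|v_i\|_{tx}\le\max(\|v_i\|_0,\|v_i\|_x)\le2R$. Each nonzero $G^{(i)}$ is a determinant on a subspace containing $x$, so Lemma 3 gives
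$$G^{(i)}\lesssim R^C\varepsilon_t^{-2a}D_k,\qquad a=\tfrac12(k+2)(1-\eta)>1.$$
At $t=0$ we have $G\le(2R)^{2k}D_k$. Integrating (5) gives
$$\sqrt{G_x(v_1,\dots,v_k)}\lesssim R^C\varepsilon^{1-a}\sqrt{D_k}.$$
Since $2a-2\le k(1-\eta)$, the claim follows. □

**Lemma 5** *For every convex cluster $C_j$ and every $k$,*
$$p_j\lesssim\big(\sigma_j^k/D_k\big)^{1/(k+2)}\,\varepsilon(c_j)^{-(1-\eta)/s}.$$

**Proof:** Let $u_i$ be orthonormal eigenvectors of $H(c_j)$, with decreasing eigenvalues $\lambda_i$. Within $C_j$, the variance of $u_i^tX$ is at most $\sigma_j/(p_j\lambda_i)$. By Chebyshev's inequality, nine tenths of the cluster lie in the cylinder
$$|u_i^t(x-c_j)|\le C\big(\sigma_j/(p_j\lambda_i)\big)^{1/2},\qquad i\le k.$$
By (L1), a fraction at least $1/e$ satisfies $|x|\ge|c_j|$. So at least a quarter satisfies both conditions. Integrating (L3) over that set gives
$$p_j\lesssim e^{-c|c_j|/2}\,(\sigma_j/p_j)^{k/2}D_k(c_j)^{-1/2}.$$
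Now apply Lemma 4(a) with $R=1+|c_j|$. The exponential factor absorbs $R^C$. □

### 3.3 The Optimal Objective

Here, we determine the order of the objective for every $K$.

**Theorem 2** *Let $\phi$ be regular with $W_s(\phi)<\infty$, and let $\mu$ be log-concave. Let $D_k$ be the product of the $k$ largest eigenvalues of $H(\mathbb EX)\operatorname{Cov}(X)$. Then, for every $K\ge1$,*
$$obj_K\asymp T_K:=\max_{1\le k\le d}\big(D_k/K^2\big)^{1/k}.$$

**Proof:** We use the coordinates of Section 3.2, in which the two definitions of $D_k$ agree. For the upper bound, we first construct $O(K)$ centers with cost $O(T_K)$.

For $j\ge1$, let $\Omega_j=\{x:\varepsilon(x)\ge2^{-j},\ |x|\le bj\}$, and let $\Omega_0=\emptyset$. For a large constant $b$, we have $\mu(\Omega\setminus\Omega_j)\lesssim2^{-j}$. Confining each $\ell_i(x)/\ell_i(0)$ to a dyadic interval covers $\Omega_j$ by $\lesssim j^n$ compact convex pieces.

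Fix such a piece $P$ and a point $x\in P$. Every $v\in P-x$ has $\|v\|_x\le1$ and $|v|\le2bj$, and $H\asymp H(x)$ on $P$. Choose $v_1,\dots,v_d\in P-x$ greedily, so that $v_i$ has the largest $H(x)$-distance $h_i$ from the span of its predecessors. In this metric, $P$ lies in a box with half-sides $h_i$. By Lemma 4(c),
$$(h_1\cdots h_k)^2=G_x(v_1,\dots,v_k)\lesssim j^C2^{jk(1-\eta)}D_k.$$
Put $\tau_j=2^{j(1-\eta/2)}T_K$. Since $D_k\le K^2T_K^k$, the piece has a net of $H(x)$-radius $\sqrt{\tau_j}$ whose size is
$$\lesssim\prod_i\big(1+h_i/\sqrt{\tau_j}\big)\lesssim1+j^C2^{-j\eta/4}K.$$
Every $y\in P$ has a net point $q\in P$ with $F(y,q)\lesssim\tau_j$.

As centers, take the origin and all these nets for $j\le J=\lceil C'\log(2K)\rceil$. Their number is
$$\lesssim\sum_{j\le J}j^C(1+2^{-j\eta/4}K)\lesssim K.$$
Serving $\Omega_j\setminus\Omega_{j-1}$ by the nets of level $j$ costs $\lesssim\sum_j2^{-j}\tau_j\lesssim T_K$ in total.

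The remaining points go to the origin. By Lemma 4(b), (L3), (L4) and Hölder's inequality, $F(X,0)$ has $L^{1+\eta}$ norm $\lesssim D_1$. So these points cost $\lesssim D_12^{-J\eta/(1+\eta)}\le D_1/K^2\le T_K$ when $C'$ is large.

Thus $obj_{BK}\lesssim T_K$ for some integer constant $B$. For $K\ge B$, we apply this with $\lfloor K/B\rfloor$ in place of $K$. For $K<B$, we use $obj_K\le\mathbb EF(X,0)\lesssim D_1\lesssim T_K$.

For the lower bound, it suffices to consider partitions into at most $K$ convex clusters. By Lemma 2, the objective is $\gtrsim\sum_j\sigma_j$. By (4), the clusters with $\varepsilon(c_j)$ above a small constant have total size at least $1/2$. For these clusters, Lemma 5 gives $\sigma_j\gtrsim D_k^{1/k}p_j^{1+2/k}$. Hölder's inequality now bounds the objective below by a constant times $D_k^{1/k}K^{-2/k}$, for every $k$. □

### 3.4 The Sufficient Condition

We can now prove the main result.

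**Theorem 3** *Let $\phi$ be regular and $0<s\le\infty$. Then $U_s(\phi)<\infty$ if and only if $W_s(\phi)<\infty$. In particular, over optimal partitions of log-concave data, the CV is bounded exactly when the weights $w_V$ are uniformly $A_2$. The largest cluster has size $O(1/K)$ exactly when they are uniformly $A_1$.*

**Proof:** Necessity is Theorem 1. For sufficiency, take an optimal partition. Since $M_s\le K$, we may assume $K\ge4$. By Theorem 2, there is a set $Z$ of at most $K/4$ centers such that $\rho(x)=\min_{q\in Z}F(x,q)$ satisfies $\mathbb E\rho(X)\lesssim T_K$.

We first show that $Z$ also serves the cluster means well. For any $q$, the function $g=F(\cdot,q)$ is nonnegative, convex, and differs from $\phi$ by an affine function. Thus, for $c,y\in\Omega$,
$$0\le g(y)=g(c)+(y-c)^t\nabla g(c)+F(y,c),$$
$$2g\Big(\frac{c+y}2\Big)\ge2g(c)+(y-c)^t\nabla g(c).$$
Combining these and minimizing over $q\in Z$, we get
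$$\rho(c)\le2\rho\Big(\frac{c+y}2\Big)+F(y,c).\tag{6}$$

Let $Y$ have the conditional density $f_i$ of $C_i$. By log-concavity and (L2), the density of $(c_i+Y)/2$ is
$$2^df_i(2x-c_i)\le2^df_i(x)^2/f_i(c_i)\le(2e)^df_i(x).$$
Averaging (6) over each cluster therefore gives
$$\sum_ip_i\rho(c_i)\le2(2e)^d\,\mathbb E\rho(X)+obj_K\lesssim T_K.$$
So more than $K/2$ indices $i$ satisfy $p_i\rho(c_i)\lesssim T_K/K$.

Given any $j$, more than $K/4$ of these indices differ from $j$. Two of them have the same nearest center $q\in Z$. By (2), we conclude that $\sigma_j\lesssim T_K/K$ for every $j$.

Finally, choose $k$ attaining the maximum in $T_K$. Then $\sigma_j^k/D_k\lesssim K^{-k-2}$, and Lemma 5 gives
$$Kp_j\lesssim\varepsilon(c_j)^{-(1-\eta)/s}.$$
For $s=\infty$ this is the claim. For $s<\infty$ the claim follows from (4). □

## 4. Evaluation of Common Distances

In this section, we apply the criterion and examine its hypotheses.

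### 4.1 Separable Distances

For separable generators, the criterion reduces to a single weight.

**Theorem 4** *Let $g$ be regular on an open interval $J$, and let $\phi(x)=\sum_{i=1}^dg(x_i)$ on $J^d$. Then $U_s(\phi)<\infty$ if and only if $(g'')^{d/(d+2)}$ is an $A_{1+1/s}$ weight on $J$.*

**Proof:** The generator $\phi$ is regular, so Theorem 3 applies. Let $u=(g'')^{d/(d+2)}$. On the diagonal, the weight of $V=\mathbb R^d$ equals $u$, which gives necessity.

For $\dim V=k$, the Cauchy-Binet formula gives
$$w_V(x)\asymp\sum_{|S|=k}a_S\prod_{i\in S}u(x_i)^\theta,\qquad\theta=\frac{d+2}{d(k+2)}\le\frac1k,$$
with constants $a_S\ge0$. Along a segment, each $u(x_i)$ is either constant or an affine reparametrization of $u$. By Hölder's inequality, $[\prod_iu_i^\theta]_I\le\prod_i[u_i]_I^\theta$ for a product of $k$ factors. Also $[w+w']_I\le[w]_I+[w']_I$. Hence $W_s(\phi)<\infty$. □

**Example 1** *The $\beta$-divergence on the positive orthant has $g''(t)=t^{\beta-2}$. On $(0,\infty)$, the weight $t^a$ is $A_2$ exactly when $|a|<1$, and $A_1$ exactly when $-1<a\le0$ [6]. Taking $a=(\beta-2)d/(d+2)$ gives the first four rows of Table 1. For the logistic loss, the weight is comparable to a sum of two $A_1$ power weights.*

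**Table 1. Optimal Clusters of Log-Concave Data in Dimension $d$.**

| K-means distance | $g''(t)$ | Bounded CV | Largest cluster $O(1/K)$ |
|---|---|---|---|
| $\beta$-divergence | $t^{\beta-2}$ | $1-\frac2d<\beta<3+\frac2d$ | $1-\frac2d<\beta\le2$ |
| squared Euclidean | $2$ | every $d$ | every $d$ |
| relative entropy | $1/t$ | every $d$ | every $d$ |
| Itakura-Saito | $1/t^2$ | only $d=1$ | only $d=1$ |
| logistic loss | $1/(t(1-t))$ | every $d$ | every $d$ |

**Remark:** The row for relative entropy covers data on the probability simplex, since $\mu$ may live on a flat.

The third distance in [14], the cosine distance with $\phi(x)=|x|$, is not regular, but Theorem 1 still applies. On $I=\{(t,1):1\le t\le L\}$, its one-dimensional weight is $w=(1+t^2)^{-1/2}$. For $s=1$ and large $L$, we have $[w]_I\asymp\log L$. So it does not uniformize log-concave data. This says nothing about data normalized to the sphere, as in the experiments of [14]. □

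### 4.2 The Size of the Failure

Next, we show that the imbalance can be polynomial in $K$.

**Theorem 5** *For the Itakura-Saito distance in dimension $d\ge3$ and every large $K$, there is a uniform distribution on a convex body for which every optimal partition has $\mathrm{CV}^2\gtrsim K^{1/2-1/d}$.*

**Proof:** Let $\delta=aK^{-1/2-1/d}$ for a small constant $a$, and let $\mu$ be uniform on
$$\{x:\ \delta\le x_1\le1,\quad0\le x_i-x_1\le\delta\text{ for }i\ge2\}.$$
The part with $x_1\le2\delta$ has mass at least $\delta$ and is a dilate of a fixed body. The distance is invariant under dilation, and $F(x,y)\gtrsim\min(1,|x-y|^2)$ for $x$ in that fixed body. Comparing its volume with that of $K$ small balls gives $obj_K\gtrsim\delta K^{-2/d}$.

Lemma 4(b) uses only the weights with $\dim V=1$. Here these are comparable to nonnegative combinations of the $x_i^{-2/3}$, so they are uniformly $A_2$. Applying Lemma 4(b) to the conditional distribution of each cluster shows that the cluster costs $\lesssim\sigma_j$. Hence some $j$ has
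$$\sigma_j\gtrsim\delta K^{-1-2/d}=\delta^3/a^2.$$

Let $N$ be the number of means whose first coordinate is at least $1/4$. Since $\mathbb EX_1\ge1/2$, their clusters have total size at least $1/3$.

Suppose $N\ge1/\delta$. At least $N/2-1$ of these clusters differ from $C_j$ and have size at most $2/N$. Two of their means are within Euclidean distance $O(\delta)$, in a region where $H$ is bounded. Then (2) gives $\sigma_j\lesssim\delta^3$, which is a contradiction for small $a$.

Therefore $N<1/\delta$, and $M_1\ge K/(9N)\ge K\delta/9$. □

### 4.3 The Role of the Hypotheses

The first example shows that no dimension $k$ can be left out of the criterion. The second shows that the bound in Theorem 3 cannot depend on $W_s$ alone.

**Example 2** *Fix $k\le d$, and let $\phi(x)=\sum_{i\le k}x_i^{3+2/k}+\sum_{i>k}x_i^2$ on the positive orthant. For $\dim V=k'\ne k$, each Cauchy-Binet term of $w_V$ is a monomial of total degree at most*
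$$\frac{\min(k,k')(k+2)}{k(k'+2)}<1.$$
*These weights are uniformly $A_2$, as in the proof of Theorem 4. If $V$ is spanned by the first $k$ coordinate vectors, then $w_V$ is proportional to $t$ on the line $x_1=\dots=x_k=t$, and is not $A_2$. So the distance fails to uniformize, and only dimension $k$ detects the failure.*

**Example 3** *On the line, let $S=\{1,\dots,K-1\}$ and $\phi''=w^3$, where $w=1+(\operatorname{dist}(x,S)+h)^{-2/3}$. The $A_1$ constant of $w$ is bounded independently of $K$ and $h$. Indeed, $w\ge1$ has bounded averages on intervals of length at least one. On a shorter interval, it is comparable to $1$ plus at most three translates of $(|x|+h)^{-2/3}$.*

*For uniform data on $[-L,L]$, an interval $I$ costs a constant times $\int_I\operatorname{dist}(x,\partial I)^2\phi''\,dx$. As $h\to0$, cutting at $S$ has bounded cost, whereas the cost diverges if the cuts stay away from a point of $S$. So the optimal cuts tend to $S$. For $L\gg K$, two clusters hold almost all the mass, and $M_1$ is close to $K/2$.*

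## 5. Related Work

Three lines of work are closest to this paper.

First, Xiong et al. [15] studied the uniformization effect for the Euclidean distance. Wu et al. [14] extended the study to K-means distances, which include the Bregman divergences used for clustering by Banerjee et al. [1]. Their evidence consists of heuristic calculations and experiments. Our results support their conclusion for two of their distances, and show that it depends on the proximity function.

Second, cluster sizes have been studied in quantization theory. Delattre et al. [3] obtained their asymptotics on the line. Graf et al. [5] proved, for powers of norms and a large class of densities, that optimal cells meeting a fixed compact set in the interior of the support have mass of order $1/K$. Their constants depend on the distribution and on the compact set. The exchange idea in Lemma 2 follows their approach. Theorem 3 treats general regular distances, includes the boundary and tail clusters, and is uniform over the distribution.

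Finally, the weight $w_V$ is the affine surface area density of the graph of $\phi$ over a flat. It appears in Gruber's work on approximation by polytopes [7]. It also appears in the asymptotic theory of Bregman quantization by Liu and Belkin [10] and by Boutoille and Pagès [2], and Theorem 1 is what that theory would suggest. That theory fixes the distribution and lets $K\to\infty$, so it involves only the determinant in the dimension of the data. Theorems 2 and 3 hold for every $K$, and the lower-dimensional determinants are essential to them.

## 6. Conclusions

In this paper, we characterized the regular K-means distances whose optimal clusters stay balanced on all log-concave data. The criterion is a Muckenhoupt condition on the Hessian determinants of every order. The same condition gives the order of the optimal objective for every number of clusters. For separable regular generators it reduces to one weight, which yields the exact range $|\beta-2|<1+2/d$ for the $\beta$-divergences.

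The necessary condition holds on any convex domain, but our proof of sufficiency needs a polyhedral one. Curved domains, such as the cone of positive definite matrices, remain open, as does the behavior of local optima of the two-phase iteration.

## References

[1] A. Banerjee, S. Merugu, I. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *JMLR*, 6:1705–1749, 2005.

[2] G. Boutoille and G. Pagès. Zador theorem for optimal quantization with respect to Bregman divergences. arXiv:2604.02354, 2026.

[3] S. Delattre, J.-C. Fort, and G. Pagès. Local distortion and μ-mass of the cells of one dimensional asymptotically optimal quantizers. *Comm. Statist. Theory Methods*, 33, 2004.

[4] M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.*, 69, 1997.

[5] S. Graf, H. Luschgy, and G. Pagès. The local quantization behavior of absolutely continuous probabilities. *Ann. Probab.*, 40, 2012.

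[6] L. Grafakos. *Classical Fourier Analysis*. Springer, 3rd edition, 2014.

[7] P. M. Gruber. Asymptotic estimates for best and stepwise approximation of convex bodies II. *Forum Math.*, 5, 1993.

[8] S. Karlin, F. Proschan, and R. E. Barlow. Moment inequalities of Pólya frequency functions. *Pacific J. Math.*, 11, 1961.

[9] A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 44, 2016.

[10] C. Liu and M. Belkin. Clustering with Bregman divergences: an asymptotic analysis. In *Proc. of NIPS*, 2016.

[11] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

[12] B. Muckenhoupt. Weighted norm inequalities for the Hardy maximal function. *Trans. Amer. Math. Soc.*, 165, 1972.

[13] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

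[14] J. Wu, H. Xiong, J. Chen, and W. Zhou. A generalization of proximity functions for K-means. In *Proc. of the 7th IEEE ICDM*, 2007.

[15] H. Xiong, J. Wu, and J. Chen. K-means clustering versus validation measures: A data distribution perspective. In *Proc. of the 12th ACM SIGKDD*, 2006.
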